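# Imitation Learning with an Inaccurate Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitating an expert from $N$ demonstrations, in a Markov decision process with $S$ states and horizon $H$, incurs a worst-case loss of order $SH^2/N$. Exact knowledge of the dynamics is known to reduce this compounding of errors. We determine what inexact knowledge is worth. If each simulated transition is within total variation $\varepsilon$ of the true one, the minimax expected loss against an optimal deterministic expert is $\min\{H,\,SH(1+\varepsilon H)/N\}$, up to logarithmic factors. Thus a simulator with error $1/H$ removes compounding, although it can misjudge the value of a policy by order $H$. A single learner attains this rate for every $\varepsilon$ without knowing $\varepsilon$. It also has guarantees for suboptimal, stochastic, and adaptive demonstrators. The results are statistical, and the learner is not computationally efficient.

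## 1 Introduction

Suppose an engineer has a few recordings of an expert operating a machine, along with a simulator of that machine. The recordings come from the real system, but they omit many situations that a controller may meet. The simulator covers every situation, but its predictions are slightly wrong. Neither reveals the expert's reward. How accurate must the simulator be to help in imitating the expert?

The engineer could discard the simulator and copy the recorded actions. This is behavior cloning. One mistake can then spoil the rest of an episode [1]. The resulting loss of order $SH^2/N$ cannot be improved without further information, even when the expert is optimal [2, 3].

The engineer could instead trust the simulator and use it to plan recoveries from mistakes. With exact dynamics this provably helps [2]. With error $\varepsilon$ per transition, however, the simulation lemma [4] adds a term of order $\varepsilon H^2$. This term does not shrink with $N$, and it makes the guarantee vacuous at $\varepsilon=1/H$.

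This paper gives a learner that checks simulated forecasts against the demonstrations. Against an optimal deterministic expert, its expected loss is

$$
\widetilde O\!\left(\frac{SH(1+\varepsilon H)}{N}\right).
$$

We prove a matching lower bound, so the accuracy needed to remove compounding is $1/H$, up to logarithms. This threshold does not become stricter as $N$ grows.

### 1.1 General principle

Describing an unknown transition kernel accurately takes many bits, even when the kernel is close to the simulator. Describing one random successor for each state and action is much cheaper, because the simulator's draw needs correction only with probability $\varepsilon$. We call a table of such successors a *scenario*. The learner works with scenarios in three steps.

> **1. Forecast.** For each scenario and each test function, compute the outcome that the learner's policy would obtain.
>
> **2. Check against demonstrations.** Reweight each scenario and test by the factor by which the demonstrated actions improve its forecast.
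>
> **3. Balance.** Choose a policy for which no demonstrated action can increase the total weight.

Averaging over scenarios drawn from the true dynamics turns the bound on total weight into a guarantee in the real system. It remains to find a small family of tests that measures regret under an unknown reward.

### 1.2 Further preliminaries

There are $S\ge2$ states and at most $A$ actions per state. The available actions are known and may depend on the step and state. A trajectory is $\tau=(s_1,a_1,\ldots,s_H,a_H)$, with $s_1\sim\rho$ and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. A policy chooses a distribution over actions at each history $y_h=(s_1,a_1,\ldots,s_h)$. Its value is

$$
J(\pi)=\mathbb E_{P,\pi}\sum_{h=1}^H r_h(s_h,a_h),\qquad 0\le r_h\le1.
$$

The learner receives $N$ independent trajectories of a demonstrator $\pi^E$, without rewards. It also receives a simulator $\widehat P$ satisfying

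$$
\max_{h,s,a}\ \mathrm{TV}\big(P_h(\cdot\mid s,a),\widehat P_h(\cdot\mid s,a)\big)\le\varepsilon\le1.
$$

It does not know $P,\rho,r$, or $\varepsilon$, and it cannot interact with the real system. Its loss is $J(\pi^E)-J(\widehat\pi)$.

Let $\Delta=\max_\pi J(\pi)-J(\pi^E)$. Let $E_h$ be a set of state–action pairs containing every pair the demonstrator can use at step $h$, and at least one pair for each state. Put $m=\max_h|E_h|$. We can take $m=S$ for a deterministic expert, meaning one whose action is a function of $(h,s)$. In general $m\le SA$. The learner knows neither $\Delta$ nor the sets $E_h$.

For convenience, we include an unrecorded final transition with $P_H=\widehat P_H$. All values at step $H+1$ are zero. We write $\ell=\log(2NHSA)$ and use $C,c$ for positive absolute constants.

### 1.3 Warmup: The price of an unseen state

Consider a process with $S-1$ live states and an absorbing dead state. At every step, each live state has one correct action. That action earns reward one and leads to a fresh draw from a distribution $\rho$ on the live states. Any other action earns zero. It leads to the dead state with probability $\varepsilon$, and otherwise to a draw from $\rho$. The simulator predicts a draw from $\rho$ after every action at a live state.

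If $S-2$ states have probability about $1/N$, a rollout meets about $SH/N$ step–state pairs absent from the demonstrations. The learner must guess at each of them. A wrong guess costs one unit immediately and about $\varepsilon H$ in future reward. This suggests the rate $SH(1+\varepsilon H)/N$, and Theorem 3 makes the calculation precise.

In a general process, a single wrong guess can cost order $H$. Our upper bound shows that this does not make the problem harder, beyond logarithmic factors.

### 1.4 Related work

The closest work is that of Rajaraman et al. [2, 3]. For deterministic experts, they establish the rate $SH^2/N$ with unknown transitions and the upper bound $SH^{3/2}/N$ with exact transitions. The second paper proves a constant-probability lower bound of order $H^{3/2}/N$ when the expert may be suboptimal. It also asks whether expert optimality helps. It obtains improvements for a four-state example and for three-state processes with terminal rewards, assuming exact transitions. Our theorem covers all tabular processes and every simulator accuracy. Our lower bound adapts the construction of [2].

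Swamy et al. [5] use simulation to improve estimates of the expert's occupancy, and Foster et al. [6] analyze cloning for general policy classes. Recent work gives fast rates for inverse reinforcement learning [7] and regularized adversarial imitation [8]. Viano et al. [9] study an expert and learner who act under different dynamics. Chang et al. [10] fit a model from additional offline data. Here both agents act in the same system, and the simulator has a fixed, arbitrary bias. We know of no earlier minimax rate for this setting.

Weighting candidate rewards goes back to Syed and Schapire [11]. Joshi et al. [12] obtain the rate $\sqrt{\Delta\log|\mathcal R|/N}+\log|\mathcal R|/N$ for a finite reward class $\mathcal R$ in contextual bandits. Our bound has the same form in $\Delta$, with stochastic and misspecified transitions.

Several ingredients of the proof are classical. The balancing step uses the optimality condition for log-optimal portfolios [13] and a fixed point in the manner of defensive forecasting [14]. Deterministic scenarios appear in [15]. We also use a logarithmic version of the performance-difference identity [16], a PAC-Bayesian change of measure [17], a pessimistic absorbing state [18], and Maurey's sampling argument [19]. The only external theorem needed below, apart from elementary inequalities, is Kakutani's fixed-point theorem.

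## 2 Main theory: Weighting scenarios

We first describe a procedure for any finite state space and any finite family $\mathcal U$ of strictly positive functions on trajectories.

**Scenarios and forecasts.** A scenario $\sigma$ specifies a successor $\sigma_h(s,a)$ for each $h<H$ and each pair $(s,a)$. For a kernel $K$, let $\nu_K$ be the distribution that draws these entries independently from $K_h(\cdot\mid s,a)$.

Given a policy $\pi$ and a pair $z=(\sigma,u)$ with $u\in\mathcal U$, define forecasts backward in time:

$$
F_z(y_h,a)=
\begin{cases}
F_z\big((y_h,a,\sigma_h(s_h,a))\big),&h<H,\\
u(y_H,a),&h=H,
\end{cases}
\qquad
F_z(y_h)=\sum_a\pi(a\mid y_h)F_z(y_h,a).
$$

Forecasts are defined at every history, including those whose past disagrees with $\sigma$.

**Checking against demonstrations.** Given weights $w(z)$ at the start of an episode, define the weights at a history by

$$
w^{y_h}(z)=w(z)\prod_{j<h}\frac{F_z(y_j,a_j)}{F_z(y_j)}.
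$$

**Balanced policies.** We call $\pi$ *balanced* for $w$ if, for every history $y$ and available action $a$,

$$
\sum_z w^y(z)\frac{F_z(y,a)}{F_z(y)}\le\sum_z w^y(z).\tag{1}
$$

> **Algorithm 1: Scenario weighting**
>
> **Input:** demonstrations $\tau_1,\ldots,\tau_N$, a prior $\mu$ on scenarios, and a prior $p$ on $\mathcal U$.
>
> 1. Set $w_0(\sigma,u)=\mu(\sigma)p(u)$.
> 2. For $i=1,\ldots,N$, choose $\pi_i$ balanced for $w_{i-1}$. Using its forecasts along $\tau_i$, set
> $$w_i(z)=w_{i-1}(z)\prod_{h=1}^H\frac{F_z(y_h^i,a_h^i)}{F_z(y_h^i)}.$$
>
> **Output:** the policy $\widehat\pi$ that draws $i$ uniformly at the start of an episode and follows $\pi_i$.

**Theorem 1 (Scenario weighting).** *Balanced policies always exist. Suppose the transitions in the demonstrations follow a kernel $K$, while initial states and actions are chosen by any nonanticipating rule. Then every $u\in\mathcal U$ satisfies*

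$$
\mathbb E\sum_{i=1}^N\Big[\log u(\tau_i)-\log\mathbb E_{K,\pi_i}(u\mid s_1^i)\Big]
\le \mathrm{KL}(\nu_K\|\mu)+\log\frac1{p(u)}.
$$

The guarantee concerns rollouts under $K$, which the learner does not know. The simulator enters only through the priors. All proofs are in Appendix A.

### 2.1 Choosing the priors

**The scenario prior.** Add an absorbing state $\dagger$ with one action and zero reward. For $k\in\{1,\ldots,H\}$, put $\beta=k/H$. At the original states, define

$$
P^{(k)}=\frac{\widehat P+\beta\,\mathrm{Unif}+2\beta\,\delta_\dagger}{1+3\beta},
$$

where $\mathrm{Unif}$ is uniform on the original states. We use the prior

$$
\mu=\frac1H\sum_{k=1}^H\nu_{P^{(k)}}.
$$

For the analysis, fix $k=\max\{1,\lceil\varepsilon H\rceil\}$, so that $\varepsilon\le\beta$ and $k\le1+\varepsilon H$. Define a surrogate process $(P',r')$ that agrees with $(P,r)$ on $E_h$. At all other pairs involving an original state, set

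$$
P'=P^{(k)},\qquad r'=-\frac{2\beta H}{1+3\beta}.
$$

This reward is $-H$ times the probability of entering $\dagger$.

**Proposition 1 (Pessimistic surrogate).** *The demonstrator has the same trajectory law and value in both processes. From each original initial state, every policy has surrogate value at most its true value. Moreover,*

$$
\mathrm{KL}(\nu_{P'}\|\mu)\le\log H+km(3+\log S).
$$

**The test prior.** Let $V'_h,Q'_h$ be the optimal value functions of the surrogate. Define

$$
g_h(s,a)=V'_h(s)-Q'_h(s,a)\ge0,\qquad X(\tau)=\sum_{h=1}^H g_h(s_h,a_h).
$$

By telescoping, $\mathbb E_{P',\pi}X$ is the suboptimality of $\pi$ in the surrogate. Describing $X$ directly takes order $mH$ parameters. The next result replaces it with a random statistic described by order $mk$ parameters, while keeping its second moment small. Set

$$
\theta=2048\log(2NH),\qquad L=1+\lceil\log_2H\rceil,\qquad W=116\,\theta L^2H.
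$$

**Proposition 2 (Short descriptions of regret).** *There are sets $\mathcal Z_{k,m}$ of at most $\exp(Ckm\ell)$ functions on trajectories, determined by $\widehat P,N,k,m$, with the following property. For every instance with parameters $k,m$, there is a random element $Z$ of $\mathcal Z_{k,m}$ such that*

$$
|\mathbb E_Z Z(\tau)-X(\tau)|\le\frac2N
$$

*for every trajectory, and*

$$
\mathbb E_Z\mathbb E_{P',\pi}Z^2\le W\Big(\mathbb E_{P',\pi}X+\frac1N\Big)
$$

*for every policy and initial distribution.*

To define $p$, draw $k\in\{1,\ldots,H\}$, $m\in\{S,\ldots,SA\}$, $j\in\{2,\ldots,N+1\}$, and then $Z\in\mathcal Z_{k,m}$, each uniformly. The resulting test is

$$
u=\exp(-\lambda Z-\lambda^2Z^2),\qquad\lambda=\frac1{jW}.\tag{2}
$$

Neither prior depends on an unknown quantity.

**Theorem 2 (Imitation with an inaccurate simulator).** *With these priors, Algorithm 1 satisfies*

$$
J(\pi^E)-\mathbb E J(\widehat\pi)\le\sqrt{\Delta R}+R,
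\qquad
R=\frac{C\,mH(1+\varepsilon H)\,\ell^4}{N}.
$$

*The demonstrator may be stochastic and history-dependent.*

## 3 Applications

### 3.1 Optimal experts

For an optimal deterministic expert, take $m=S$ and $\Delta=0$. The resulting bound is sharp up to logarithms.

**Theorem 3 (Minimax rate).** *Let $S\ge3$, $A\ge2$, $N\ge S$, and $\varepsilon\in[0,1]$. The minimax expected loss $\mathfrak M$ over instances with an optimal deterministic expert and simulator error at most $\varepsilon$ satisfies*

$$
c\min\Big\{H,\frac{SH(1+\varepsilon H)}N\Big\}
\le\mathfrak M\le
\min\Big\{H,\frac{C\,SH(1+\varepsilon H)\ell^4}N\Big\}.
$$

*The lower bound holds even if the learner knows $\varepsilon$ and $\rho$.*

Up to logarithms, the rate is constant for $\varepsilon\le1/H$. Beyond that point it grows linearly in $\varepsilon$, reaching the cloning rate at $\varepsilon=1$.

### 3.2 Arbitrary deterministic experts

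A small modification helps when the expert is far from optimal. Use the first $\lfloor N/2\rfloor$ demonstrations to fix the expert's action at every step–state pair they visit. Run Algorithm 1 on the remaining demonstrations with these restricted action sets.

**Corollary 1 (No optimality assumption).** *For $N\ge2$ and every deterministic expert, this learner retains the guarantee of Theorem 2 and also satisfies*

$$
J(\pi^E)-\mathbb E J(\widehat\pi)
\le\frac{CS}{N}\min\Big\{H^2,\ H^{3/2}\sqrt{1+\varepsilon H}\,\ell^4\Big\}.
$$

The rate $SH^{3/2}/N$, proved in [2] for exact transitions, therefore survives simulator error $1/H$, up to logarithms. The cloning guarantee holds however wrong the simulator is. We do not claim that Corollary 1 is tight for suboptimal experts.

## 4 Extensions

The demonstrations need not be independent or come from one policy. Suppose an adversary chooses the initial state $s_1^i$ and demonstrator $\pi_i^E$ after seeing the earlier episodes and $\pi_i$. Require only that all demonstrators use pairs in fixed sets $E_h$. This is automatic when $m=SA$.

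Write $V^\pi(s)$ for the true value from initial state $s$, and $V^*(s)$ for its optimum. Define

$$
\overline\Delta=\frac1N\,\mathbb E\sum_i\big[V^*(s_1^i)-V^{\pi_i^E}(s_1^i)\big].
$$

**Theorem 4 (Adaptive demonstrations).** *With $R$ as in Theorem 2, the policies of Algorithm 1 satisfy*

$$
\frac1N\,\mathbb E\sum_i\big[V^{\pi_i^E}(s_1^i)-V^{\pi_i}(s_1^i)\big]
\le\sqrt{\overline\Delta R}+R.
$$

In particular, cumulative regret against optimal demonstrators is $\widetilde O(mH(1+\varepsilon H))$. It grows only polylogarithmically with the number of episodes, despite the simulator's persistent bias.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Existence.** Kakutani's theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

The policies form a finite product of simplices. All forecasts are positive and continuous in the policy, so the weights $w^y$ are continuous too. Map $\pi$ to the set of policies that, at each history $y$, maximize

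$$
q\longmapsto\sum_z w^y(z)\log\sum_a q(a)F_z(y,a),
$$

where the weights and forecasts are computed from $\pi$. This objective is jointly continuous in $(\pi,q)$ and concave in $q$, so Kakutani's theorem applies. At a fixed point, the derivative in $q$ toward any pure action is nonpositive. This is exactly (1).

**Change of measure.** Applying (1) along the demonstrations gives $\sum_z w_N(z)\le1$. Fix $u$ with $p(u)>0$. Using the forecasts of $\pi_i$, put

$$
\Psi_i(\sigma)=\sum_{h=1}^H\log\frac{F_{\sigma,u}(y_h^i,a_h^i)}{F_{\sigma,u}(y_h^i)}.
$$

Then $p(u)\,\mathbb E_{\sigma\sim\mu}\exp(\sum_i\Psi_i(\sigma))\le1$. By Jensen's inequality, every dataset satisfies

$$
\sum_i\mathbb E_{\sigma\sim\nu_K}\Psi_i(\sigma)
\le\mathrm{KL}(\nu_K\|\mu)+\log\frac1{p(u)}.\tag{3}
$$

**Telescoping.** Fix an episode and condition on earlier episodes, so that $\pi_i$ is fixed. Drop the episode index and let $G(y)=\mathbb E_{\nu_K}\log F_{\sigma,u}(y)$.

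Forecasts at step $h+1$ depend only on $\sigma_{h+1},\ldots,\sigma_{H-1}$. These entries are independent of $\sigma_h$ under $\nu_K$. For $h<H$, it follows that

$$
\mathbb E_{\nu_K}\log F_{\sigma,u}(y_h,a_h)
=\sum_{s'}K_h(s'\mid s_h,a_h)\,G(y_h,a_h,s').
$$

Consequently,

$$
\mathbb E_{\nu_K}\Psi
=\log u(\tau)-G(s_1)
+\sum_{h<H}\Big[\sum_{s'}K_h(s'\mid s_h,a_h)G(y_h,a_h,s')-G(y_{h+1})\Big].
$$

Each bracket has conditional mean zero, because the demonstration's transitions follow $K$.

The same independence and backward induction give $\mathbb E_{\nu_K}F_{\sigma,u}(s_1)=\mathbb E_{K,\pi}(u\mid s_1)$. Hence $G(s_1)\le\log\mathbb E_{K,\pi}(u\mid s_1)$ by Jensen's inequality. Taking expectations in (3) proves the theorem. ∎

### A.2 Proof of Proposition 1

The demonstrator uses only pairs on which the two processes agree, which proves the first claim.

Fix a policy. We show by backward induction that its surrogate value is at most its true value at every history avoiding $\dagger$. Let $V\in[0,H]$ denote its true continuation value as a function of the next state. On $E_h$, the induction step is immediate. Off $E_h$, the surrogate action value is at most

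$$
\frac{\widehat PV+\beta\,\mathrm{Unif}\,V-2\beta H}{1+3\beta}
\le\frac{PV+\beta H+\beta H-2\beta H}{1+3\beta}
\le r+PV.
$$

Averaging over the policy's actions completes the induction.

For the divergence, fix a pair in $E_h$. Write its true successor distribution as $P=P_0+P_1$, where $P_0=\min\{P,\widehat P\}$ coordinatewise. The total mass of $P_1$ is at most $\beta$. The log-sum inequality gives

$$
\mathrm{KL}(P\|P^{(k)})
\le\log(1+3\beta)+\sum_{s'}P_0\log\frac{P_0}{\widehat P}
+\sum_{s'}P_1\log\frac{P_1}{\beta/S}
\le\beta(3+\log S).
$$

All other pairs contribute zero to $\mathrm{KL}(\nu_{P'}\|\nu_{P^{(k)}})$. Sum over at most $mH$ pairs and use $\mu\ge\nu_{P^{(k)}}/H$. ∎

### A.3 Proof of Proposition 2

Throughout this proof, $\mathbb E$ and $\Pr$ refer to an arbitrary policy and initial distribution in the surrogate.

Every state has an action with nonnegative reward. Hence $0\le V'_h\le H$, $-H\le Q'_h\le H$, and $0\le g_h\le2H$. From any history and action, the expected total negative reward is at least $-H$, because $\dagger$ is entered at most once. Therefore

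$$
\mathbb E\Big[\sum_{j\ge h}g_j\ \Big|\ y_h,a_h\Big]
=V'_h(s_h)-\mathbb E\Big[\sum_{j\ge h}r'_j\ \Big|\ y_h,a_h\Big]\le2H.
$$

Since $X^2\le2\sum_h g_h\sum_{j\ge h}g_j$, we obtain

$$
\mathbb EX^2\le4H\,\mathbb EX.\tag{4}
$$

**Rounding.** Round $V'_h$ down to a multiple of $1/(NH)$ to obtain $V_h^\circ$. On $E_h$, round $Q'_h\in[0,H]$ in the same way to obtain $Q_h^\circ$. At all other pairs, put $Q_h^\circ=r'_h+P'_hV_{h+1}^\circ$. Then $g_h^\circ=V_h^\circ-Q_h^\circ$ satisfies

$$
\|g_h^\circ-g_h\|_\infty\le\frac2{NH}.\tag{5}
$$

**Simulated gaps on an interval.** For $I=\{t,\ldots,e\}$, run dynamic programming in the simulator with no intermediate rewards:

$$
v_{e+1}=V_{e+1}^\circ,\qquad q_h=\widehat P_hv_{h+1},\qquad v_h(s)=\max_a q_h(s,a).
$$

All these values lie in $[0,H]$. Put $\widehat g_h=v_h-q_h$ and $B=6k|I|$. Define

$$
X_I=\sum_{h\in I}g_h(s_h,a_h),\qquad
\widehat X_I=\sum_{h\in I}\widehat g_h(s_h,a_h),\qquad
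c_I=\theta B,\qquad
Y_I=(\widehat X_I-c_I)_+.
$$

Given $I$ and $k$, the function $Y_I$ is determined by the single vector $V_{e+1}^\circ$. We will show that

$$
\mathbb E(Y_I-X_I)^2\le3c_I\,\mathbb EX_I+\frac1{NH}.\tag{6}
$$

**An exponential inequality.** Let $D_h=v_h-V'_h$ and $\zeta_h=(\widehat P_h-P'_h)v_{h+1}-r'_h$. Every row of $P'$ is within total variation $3\beta$ of $\widehat P$, and $|r'|\le2k$. Thus $|\zeta_h|\le5k$.

We have $q_h-Q'_h=\zeta_h+P'_hD_{h+1}$ and $\|D_{e+1}\|_\infty\le1$. Backward induction gives $\|D_h\|_\infty\le1+5k|I|\le B$. Along a trajectory, set

$$
\xi_h=D_h(s_h)-P'_hD_{h+1}(s_h,a_h)=\widehat g_h-g_h+\zeta_h.
$$

It follows that

$$
\Big|\sum_{h\in I}\xi_h-(\widehat X_I-X_I)\Big|\le B,
\qquad
\sum_{h\in I}|\xi_h|\le\widehat X_I+X_I+B.\tag{7}
$$

For $|\gamma|\le1/(2B)$, consider

$$
\Phi_h=(1+\gamma D_h(s_h))\exp\Big(\sum_{j=t}^{h-1}\frac{\gamma\xi_j}{1+\gamma D_j(s_j)}\Big),
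\qquad t\le h\le e+1.
$$

Given $(y_h,a_h)$, the mean of $1+\gamma D_{h+1}(s_{h+1})$ is $1+\gamma D_h(s_h)-\gamma\xi_h$. The inequality $1-x\le e^{-x}$ therefore shows that $\Phi$ is a supermartingale.

Its prefactor lies in $[1/2,3/2]$, and each term in its exponent is at least $\gamma\xi_j-2\gamma^2B|\xi_j|$. Together with (7), this gives

$$
\mathbb E\exp\big\{\gamma(\widehat X_I-X_I)-2\gamma^2B(\widehat X_I+X_I)\big\}
\le3\exp(|\gamma|B+2\gamma^2B^2)<9.\tag{8}
$$

**Proof of (6).** Put $M=\max\{X_I,\widehat X_I\}\le2H^2$. Call a trajectory bad if

$$
M>c_I\quad\text{and}\quad(\widehat X_I-X_I)^2>c_IM/4.
$$

Consider a bad trajectory with $4^jc_I<M\le4^{j+1}c_I$, where $j\ge0$. It satisfies

$$
|\widehat X_I-X_I|>2^{j-1}c_I,\qquad \widehat X_I+X_I\le8\cdot4^jc_I.
$$

For one of the choices $\gamma=\pm2^{-j}/(64B)$, the exponent in (8) is therefore at least $\theta/128-\theta/256=\theta/256$. At most $H$ values of $j$ are possible. Markov's inequality yields

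$$
\Pr(\mathrm{bad})\le18He^{-\theta/256}=18H(2NH)^{-8}.
$$

Since $|Y_I-X_I|\le2H^2$, bad trajectories contribute at most $1/(NH)$ to (6).

On every trajectory,

$$
|Y_I-X_I|\le|\widehat X_I-X_I|\,\mathbf 1\{M>c_I\}+\min\{X_I,c_I\}.
$$

The square of the last term is at most $c_IX_I$. If $M>c_I$ and the trajectory is not bad, then $|\widehat X_I-X_I|\le M/2$. Hence $M\le2X_I$ and $(\widehat X_I-X_I)^2\le c_IX_I/2$. Every trajectory that is not bad thus satisfies $(Y_I-X_I)^2\le3c_IX_I$. This proves (6).

**Telescoping over intervals.** Repeatedly bisect $\{1,\ldots,H\}$ as evenly as possible, down to singletons. The resulting tree has $2H-1$ intervals, and each step belongs to at most $L$ of them. Define

$$
Z_I=
\begin{cases}
g_h^\circ(s_h,a_h)-Y_I,&I=\{h\},\\
Y_{I'}+Y_{I''}-Y_I,&I\text{ has children }I',I''.
\end{cases}
$$

At the root, the terminal value is zero, so all simulated gaps vanish and $Y_I=0$. Consequently,

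$$
X^\circ:=\sum_I Z_I=\sum_h g_h^\circ(s_h,a_h),\qquad |X^\circ-X|\le\frac2N.\tag{9}
$$

For an internal interval, $X_I=X_{I'}+X_{I''}$. Thus $Z_I$ is a signed sum of three errors controlled by (6), and

$$
\mathbb EZ_I^2\le18c_I\,\mathbb EX_I+\frac9{NH}.
$$

For a singleton, (5) and (6) give the bound $6c_I\mathbb EX_I+10/(NH)$. In both cases,

$$
\mathbb EZ_I^2\le108\,\theta k|I|\Big(\mathbb EX_I+\frac1{NH}\Big).\tag{10}
$$

**Sampling intervals.** Let $\Lambda=\sum_I|I|\le LH$. Draw $I_1,\ldots,I_k$ independently with probabilities $|I|/\Lambda$, and set

$$
Z=\frac\Lambda k\sum_{j=1}^k\frac{Z_{I_j}}{|I_j|}.
$$

Then $\mathbb E_ZZ=X^\circ$, so (9) gives the required approximation. Independence gives

$$
\mathbb E_ZZ^2\le(X^\circ)^2+\frac\Lambda k\sum_I\frac{Z_I^2}{|I|}.
$$

We have $\sum_I X_I\le LX$, and there are at most $LH$ intervals. Equations (4), (9), and (10) now imply

$$
\mathbb E_Z\mathbb EZ^2
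\le8H\,\mathbb EX+\frac8{N^2}+108\,\theta L^2H\Big(\mathbb EX+\frac1N\Big)
\le W\Big(\mathbb EX+\frac1N\Big).
$$

**Counting.** Fix $k,m$, and $I$. If $I$ is internal, $Z_I$ is determined by two rounded value vectors. If $I=\{h\}$, it is determined by $V_h^\circ$, $V_{h+1}^\circ$, the set $E_h$, and the entries of $Q_h^\circ$ on $E_h$. Off $E_h$, both $P'$ and $r'$ are determined by $\widehat P$ and $k$.

Since $S\le m$, there are at most $(SA+1)^m(NH^2+1)^{3m}$ parameter choices for $Z_I$. Let $\mathcal Z_{k,m}$ contain all statistics formed from $k$ intervals and such choices. Its size is at most

$$
\big[2H(SA+1)^m(NH^2+1)^{3m}\big]^k\le\exp(Ckm\ell).\qquad∎
$$

### A.4 Proofs of Theorems 2 and 4

We work in the setting of Theorem 4. For a function $f$ on trajectories, define its learner and demonstrator averages by

$$
\mathsf Lf=\frac1N\,\mathbb E\sum_i\mathbb E_{P',\pi_i}(f\mid s_1^i),
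\qquad
\mathsf Df=\frac1N\,\mathbb E\sum_i f(\tau_i).
$$

Both are mixtures of expectations under policies in the surrogate, so Proposition 2 applies to both. By Proposition 1, the regret in Theorem 4 is at most $\mathsf LX-\mathsf DX$, and $\mathsf DX\le\overline\Delta$.

Apply Theorem 1 with $K=P'$ and a test (2), where $Z\in\mathcal Z_{k,m}$. Propositions 1 and 2 bound its right-hand side by $\Gamma=Ckm\ell\ge1$.

For all real $x$,

$$
e^{-x-x^2}\le1-x+x^2.
$$

For $x\le1/2$, this follows from $\log(1-x)\ge-x-x^2$. For $x>1/2$, the left side is below $3/4$ and the right side is at least $3/4$. Combining this inequality with $-\log t\ge1-t$, Theorem 1 gives

$$
(\mathsf L-\mathsf D)Z\le\lambda(\mathsf L+\mathsf D)Z^2+\frac\Gamma{\lambda N}.
$$

Average over the random $Z$ from Proposition 2 and substitute $\lambda=1/(jW)$. With $R_0=(W\Gamma+5)/N$, we obtain

$$
\mathsf LX-\mathsf DX\le\frac{\mathsf LX+\mathsf DX}{j}+jR_0.
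$$

Since $j\ge2$, rearranging gives

$$
\mathsf LX-\mathsf DX\le\frac{4\overline\Delta}{j}+2jR_0.
$$

Choose $j=\max\{2,\lceil\sqrt{\overline\Delta/R_0}\rceil\}$. This is at most $N+1$, because $\overline\Delta\le H$ and $R_0\ge H/N$. The last bound is then at most $6\sqrt{\overline\Delta R_0}+4R_0$. Finally,

$$
36R_0\le\frac{CmH(1+\varepsilon H)\ell^4}{N}.
$$

This proves Theorem 4.

For independent demonstrations, $s_1^i\sim\rho$ is independent of $\pi_i$. The regret in Theorem 4 then equals $J(\pi^E)-\mathbb EJ(\widehat\pi)$, and $\overline\Delta=\Delta$. This proves Theorem 2. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 2 and $0\le J\le H$.

For the lower bound, use the process of Section 1.3. Give $S-2$ live states mass $1/(N+1)$ each under $\rho$, and put the remaining mass on the last live state. The dead state earns zero and is absorbing in both kernels. Draw the correct actions independently and uniformly for all steps and live states. The simulator is the same for every draw and has error at most $\varepsilon$. The expert always acts correctly and has the optimal value $H$.

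Let $p_h$ be the $\rho$-mass of those states among the first $S-2$ that are unseen at step $h$. Demonstrated states are independent across steps. Thus $p_1,\ldots,p_H$ are independent, with common mean

$$
\bar p=\frac{S-2}{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac{S}{6eN}.
$$

Condition on the demonstrations. At an unseen pair $(h,s)$, the correct action is uniform and independent of the learner's policy and earlier rollout. Given that the learner is alive at step $h$, its state has law $\rho$, so it errs with probability at least $p_h/2$. Its expected reward at that step is therefore at most

$$
(1-p_h/2)\prod_{j<h}(1-\varepsilon p_j/2).
$$

Averaging over the demonstrations, its expected loss is at least

$$
\sum_{h=1}^H\Big[1-\exp\Big(-\frac{\bar p}2\big(1+\varepsilon(h-1)\big)\Big)\Big].
$$

For $h\ge H/2$,

$$
1+\varepsilon(h-1)\ge\max\{1,\varepsilon H/2\}\ge(1+\varepsilon H)/3.
$$

The loss is thus at least

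$$
\frac H2\Big(1-e^{-\bar p(1+\varepsilon H)/6}\Big)
\ge c\min\Big\{H,\frac{SH(1+\varepsilon H)}N\Big\}.
$$

Some fixed choice of correct actions has expected loss at least this average. ∎

### A.6 Proof of Corollary 1

Let $n=\lfloor N/2\rfloor$ and condition on the first $n$ demonstrations. Let $q$ be the probability that a fresh expert trajectory visits a step–state pair absent from them.

Every policy with the restricted action sets agrees with the expert until the first such visit. Its value therefore differs from the expert's by at most $Hq$. In particular, the expert's suboptimality in the restricted process is at most $\min\{\Delta,Hq\}$.

If $d_h$ is the expert's state distribution at step $h$, then

$$
\mathbb Eq\le\sum_{h,s}d_h(s)(1-d_h(s))^n\le\frac{SH}{n+1}\le\frac{2SH}N.
$$

This proves the bound $2SH^2/N$.

Apply Theorem 2 conditionally to the remaining demonstrations, with $m=S$. Its original guarantee is retained up to constants. By Jensen's inequality, the expected loss is also at most

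$$
\sqrt{\frac{2SH^2}{N}\,R}+R,\qquad R=\frac{CSH(1+\varepsilon H)\ell^4}N.
$$

Since $1+\varepsilon H\le2H$, both terms are at most $CSH^{3/2}\sqrt{1+\varepsilon H}\,\ell^4/N$. ∎
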